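# Optimal Complexity in Fixed Dimension for Nonsmooth Nonconvex Optimization with Nonlinear Equality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of $f+g$ subject to $F(x)=0$, where $f$ and $F:\mathbb R^n\to\mathbb R^m$ are smooth and $g$ is lower semicontinuous, possibly nonconvex, and accessed through its proximal mapping. El Bourkhissi, Necoara, Patrinos and Tran-Dinh compute an $\epsilon$-KKT point in $\mathcal O(\epsilon^{-3})$ iterations. Under the regularity condition used in their proof, we lower this exponent in every fixed dimension. Let $d\ge4$ bound the number of degrees of freedom left by the constraints. Any $d\ge n$ is admissible, and so is any $d\ge n-m$ if the Jacobian has full row rank. We give a deterministic method with $\mathcal O(\epsilon^{-3+3/d})$ proximal calls and only $\mathcal O(\epsilon^{-2+3/d}+\epsilon^{-3/2})$ evaluations of the smooth data. A randomized variant makes $\mathcal O(\epsilon^{-3+6/(d+2)})$ calls of both kinds in expectation. Matching lower bounds show that the deterministic proximal count is optimal for $d=n-m\ge4$, and the randomized one for $d=n-m\ge9$.

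## 1. Introduction.

Sparse estimation, low-rank factorization and optimal control all lead to equality constrained problems whose objective contains a nonsmooth, nonconvex term $g$ with a computable proximal mapping. This paper asks how many evaluations of the smooth data, and how many proximal calls, are needed to find an $\epsilon$-KKT point of such a problem.

***Related work.*** Our starting point is Theorem 1 of El Bourkhissi, Necoara, Patrinos and Tran-Dinh [6]. It bounds the iteration count of their linearized perturbed augmented Lagrangian method (LIPAL) by $\mathcal O(\epsilon^{-3})$ for lower semicontinuous (lsc) $g$, assuming a regularity condition and bounded iterates. An iteration costs one evaluation and one Gauss–Newton subproblem or, in a variant, one proximal call. We know of no better bound for this class.

More is known when $g$ is convex. The order $\epsilon^{-3}$ appears, up to logarithms, in [8]. For a convex Lipschitz regularizer on a convex set, Zuo, Lin, Liu and Xu [13] recently obtained $\mathcal O(\epsilon^{-2})$ evaluations with $\widetilde{\mathcal O}(\min\{\epsilon^{-5/2},m\epsilon^{-2}\})$ proximal calls; see also [5, 12]. No dimension-free evaluation bound can be of smaller order than $\epsilon^{-2}$ [4].

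For a smooth function on a cube of fixed dimension, Vavasis [11] went below $\epsilon^{-2}$. Bubeck and Mikulincer [3] improved his exponent to $2(n-1)/(n+1)$ with their *cut and flow* method, which traps gradient descent in shrinking boxes; see also [7]. The recent preprint [14] proves this exponent optimal outside a few low dimensions and shows that randomization helps. These results concern smooth objectives without functional constraints.

***The difficulty of trapping under constraints.*** Trapping needs a lower bound on the objective along a cut, and a descent method that cannot cross the cut. In our setting the feasible set is unknown, $g$ may be discontinuous, and proximal steps may jump. Our key observation is that one proximal call with a large step $h$ bounds a Moreau envelope of the *constrained* problem from below on a cell of side $h$. Such a bound also blocks jumps. Its error is $\mathcal O(h)$, compared with $\mathcal O(h^2)$ for a grid in the smooth case, and this produces new exponents.

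***Our contribution.***

(i) We replace the bound of [6] by $\mathcal O(\epsilon^{-2+3/d}+\epsilon^{-3/2})$ evaluations and $\mathcal O(\epsilon^{-3+3/d})$ proximal calls (Theorem 1). The evaluation count is of smaller order than that of [13], although $g$ is only lsc. We solve no Gauss–Newton subproblem and do not assume bounded iterates.

(ii) We reduce the total number of calls to $\mathcal O(\epsilon^{-3+6/(d+2)})$ by randomization (Theorem 2).

(iii) We prove that both proximal counts are optimal, for $d\ge4$ and $d\ge9$ respectively (Theorem 3). This holds already for $f=0$, a Lipschitz $g$ and one linear constraint.

Several tools are borrowed. The deterministic outer loop follows [3] and the separator method of [9], and the random warm start is due to Aldous [1]. Adversaries that relocate a minimizer go back to [9, 11], and hidden random paths to [1]. Our multiscale evasion resembles strategies for the angel problem [2], and recursively nested hard instances appear in [15].

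***Paper organization.*** Section 2 fixes the model and Section 3 describes the methods. Sections 4 and 5 contain the upper and lower bounds, and Section 6 examines the assumptions. All lemmas are proved in the Appendix.

***Basic notation.*** Norms are Euclidean and $J_F$ is the Jacobian of $F$. We write $N_C$ for the limiting normal cone, and $\partial g$ and $\partial^\infty g$ for the limiting and horizon subdifferentials. Thus $w\in\partial g(x)$ if and only if $(w,-1)\in N_{\operatorname{epi}g}(x,g(x))$, and $w\in\partial^\infty g(x)$ if and only if $(w,0)$ lies in this cone [10, Theorem 8.9].

## 2. Problem Formulation and Assumptions.

We consider
$$\min_{x\in\mathbb R^n}\ \phi(x):=f(x)+g(x)\quad\text{subject to}\quad F(x)=0,\tag{1}$$
with $f,F$ differentiable and $g$ proper and lsc. An *evaluation* returns $(f,\nabla f,F,J_F)$ at a point. A *proximal call* takes $z$ and $\gamma>0$, and returns a minimizer $x$ of $g+\|\cdot-z\|^2/(2\gamma)$ together with $g(x)$. The oracle may return any minimizer.

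**Assumption 1.** We have $g\ge-c_g(1+\|\cdot\|^2)$ for some $c_g$, and $\phi+\frac{\rho_0}2\|F\|^2$ has compact level sets for some $\rho_0\ge0$.

**Assumption 2.** On each compact set there are positive constants such that:

(i) $\nabla f$ is $L_f$-Lipschitz and bounded by $M_f$;

(ii) $J_F$ is $L_F$-Lipschitz and bounded by $M_F\ge1$;

(iii) $\sigma\|F(x)\|\le\operatorname{dist}\big((-J_F(x)^TF(x),0),\,N_{\operatorname{epi}g}(x,g(x))\big)$ for $x\in\operatorname{dom}g$.

The lower bound on $g$ is necessary for proximal points to exist. Condition (iii) is the regularity condition of [6] in the form used in its proofs. Section 6 explains why this form is needed.

**Definition 1.** A point $x$ is an *$\epsilon$-KKT point* if $\|F(x)\|\le\epsilon$ and $\operatorname{dist}(-\nabla f(x)-J_F(x)^Ty,\partial g(x))\le\epsilon$ for some $y\in\mathbb R^m$.

Put $f_t:=f+\|F\|^2/(2t)$ and $P_t:=f_t+g$. Our largest penalty is $1/t_*$, where $t_*$ is a constant multiple of $\epsilon$ specified below. We fix a level $\bar\alpha$ independent of $\epsilon$ and require a starting point with
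$$P_{t_*}(x^0)\le\bar\alpha.\tag{2}$$
Assumption 3 and the initialization of [6] imply such a bound.

Let $\mathcal L:=\{\phi+\frac{\rho_0}2\|F\|^2\le\bar\alpha+1\}$. Let $\mathcal B$ be a closed cube, of side $s_0$, containing the unit neighborhood of $\mathcal L$. We apply Assumption 2 on the closed unit neighborhood $\mathcal S$ of $\mathcal B$.

**Definition 2.** Problem (1) has *at most $d$ degrees of freedom* if, for some $C_d$ and all $0<h\le s$, the part of $\{x\in\mathcal B:\|F(x)\|\le h\}$ in any cube of side $s$ can be covered by $C_d(s/h)^d$ cubes of side $h$.

This is no restriction, since every $d\ge n$ qualifies.

Constants, including those in $\mathcal O(\cdot)$, depend only on $n,d,C_d,\bar\alpha,\mathcal B$, the constants in the assumptions, and bounds for $|f|$ and $\|F\|$ on $\mathcal S$. As in [6], the methods may use problem constants. Throughout, $\epsilon$ is sufficiently small.

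## 3. Trapped Linearized Penalty Methods.

Choose $\beta\ge6$ so that $\nabla f_t$ is $(\beta/t)$-Lipschitz on $\mathcal S$ for all $t\le1$. The constants $\kappa,C_1,K$ below come from Lemmas 2 and 5. We set $t_*:=\epsilon/(4\beta\kappa)$ and fix a power of two $q\ge\max\{K,2\}$.

**The local method.** Given $x$ and an *anchor* $z$ with $\|z-x\|\le t$, one proximal call computes
$$x^+\in\arg\min_u\Big\{g(u)+\langle G,u-x\rangle+\tfrac\beta t\|u-x\|^2\Big\},\tag{3}$$
where $G:=\nabla f(z)+t^{-1}J_F(z)^T\big(F(z)+J_F(z)(x-z)\big)$. For $z=x$ this is the proximal gradient variant of LIPAL with $\tau=1$ and $y^0=0$. Keeping an old anchor saves evaluations.

**Algorithm 1** ($\mathrm{Descend}(x,t,\delta)$). Set $\Sigma:=0$ and $z:=x$, and evaluate at $z$. Then repeat:

1. If $\|x-z\|>t$, set $z:=x$ and evaluate at $z$.
2. Compute $x^+$ by (3), and put $\Delta:=\|x^+-x\|$.
3. Apply the first rule that fits:
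   - If $\Delta>t$, set $x:=x^+$ (a *long step*).
   - If $t>t_*$, set $t:=\max\{t/2,t_*\}$.
   - If $\Delta\le\kappa t^2$, **stop the whole method** and output $x^+$.
   - If $\Sigma\ge\delta$, **return** $x$.
   - Otherwise set $\Sigma:=\Sigma+\Delta^2/t$ and $x:=x^+$ (a *short step*).

**Probes and rounds.** A length is *dyadic* if it equals $2^{-k}s_0$ for an integer $k\ge0$. An *$h$-cell* is a closed dyadic subcube of $\mathcal B$ of side $h$. To *survey* a box at mesh $h$ is to mark some of its $h$-cells as *active*, and to compute a number $\tilde f(z)$ at each active center $z$. Every cell meeting $\{\|F\|\le h\}$ must be active, and active centers must satisfy
$$\|F(z)\|=\mathcal O(h),\qquad|\tilde f(z)-f(z)|=\mathcal O(h).\tag{4}$$
To *probe* an active cell is to compute, with one proximal call,
$$e(z):=\tilde f(z)+\min_u\{g(u)+\|u-z\|^2/h\}.$$

The operation $\mathrm{Round}(h,\mathcal Z)$ probes the active cells in a family $\mathcal Z$ of $h$-cells. It takes the least probe value $e_*$ and the minimizer $u$ found by that probe, and returns $\mathrm{Descend}(u,4M_F^2h,C_1h)$.

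**Algorithm 2** (deterministic). Take a dyadic $h_0\in[\epsilon^{3/d},2\epsilon^{3/d})$. Put $h_i:=q^{-i}h_0$, $s_i:=q^{-2i}s_0$ and $I:=\min\{i:q^i\ge h_0^{-1/d}\}$. Set $\mathcal B_0:=\mathcal B$ and $x_0:=\mathrm{Descend}(x^0,t_*,0)$. For $i=0,\dots,I$:

1. Survey $\mathcal B_i$ at mesh $h_i$. If $i=I$, finish with a round on all its cells.
2. In each coordinate direction, divide the layers of cells of $\mathcal B_i$ into consecutive groups of $s_{i+1}/(2h_i)$ layers. From each complete group, select a layer with the fewest active cells.
3. Let $\mathcal Z_i$ consist of the selected layers and a cell of $\mathcal B_i$ containing $x_i$. Set $x_{i+1}:=\mathrm{Round}(h_i,\mathcal Z_i)$.
4. The selected layers cut $\mathcal B_i$ into boxes. Let $\mathcal B_{i+1}$ be the closed box containing $x_{i+1}$.

**Algorithm 3** (randomized). Let $h$ be the least dyadic length that is at least $qK\epsilon^{6/(d+2)}$. Set $x_0:=\mathrm{Descend}(x^0,t_*,0)$.

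1. Survey $\mathcal B$ at mesh $h$, obtaining $A$ active cells. Let $\mathcal Z$ consist of $\lceil\sqrt A\rceil$ independent uniform samples from them and a cell containing $x_0$. Set $x_1:=\mathrm{Round}(h,\mathcal Z)$.
2. Call a cell *low* if it is active and its probe value is below the value $e_*$ of that round. Starting at a cell containing $x_1$, explore its connected cluster of low cells, where touching cells are adjacent. Let $U$ be the union of the cluster.
3. Survey $\mathcal B$ at mesh $h/q$, and run a round on all $(h/q)$-cells in $U$.

## 4. Convergence Analysis.

### 4.1. Technical lemmas.

In this subsection, $t$ and $h$ are below a sufficiently small constant. We first attach a feasible point to every point of moderate penalty value.

**Lemma 1** (Feasible shadow). *If $P_t(x)\le\bar\alpha+1$, then $x\in\mathcal L$ and $\|F(x)\|=\mathcal O(\sqrt t)$. Moreover, there is a feasible $\hat x\in\mathcal B$, depending only on $x$, such that for a constant $C_0$ and all $z$,*
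$$\phi(\hat x)+\frac{\|z-\hat x\|^2}{C_0t}\le P_t(x)+\frac{\|z-x\|^2}t+C_0t.\tag{5}$$

**Lemma 2** (One step). *There is a constant $\kappa\ge1$ such that, whenever $P_t(x)\le\bar\alpha+1$, step (3) satisfies:*

*(i) $\|F(x)\|\le\kappa(t+\Delta)$;*

*(ii) if $\Delta\ge\kappa t^2$, then $P_t(x^+)+\Delta^2/t\le P_t(x)$;*

*(iii) if $\Delta\le\kappa t^2$, then $x^+$ is a $4\beta\kappa t$-KKT point.*

**Lemma 3** (Descent). *Let $t\ge t_*$ and $P_t(x)\le v\le\bar\alpha+\frac12$. Then $\mathrm{Descend}(x,t,\delta)$ uses $\mathcal O(\delta\epsilon^{-3}+\epsilon^{-1})$ proximal calls and $\mathcal O(\delta\epsilon^{-2}+\epsilon^{-1})$ evaluations. Its current penalty value never exceeds $v+4\kappa^2t$. It either outputs an $\epsilon$-KKT point or returns $x'$ with*
$$\|F(x')\|\le2\kappa t_*,\qquad P_{t_*}(x')\le v+4\kappa^2t-\delta.$$

**Lemma 4** (Survey). *Let $s\ge\sqrt h$ be dyadic. A box in $\mathcal B$ with sides at most $s$ can be surveyed at mesh $h$ with $\mathcal O((s/\sqrt h)^d)$ evaluations. It then has $\mathcal O((s/h)^d)$ active cells.*

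The trapping argument uses the sets
$$\mathcal N(h,v):=\Big\{z\in\mathcal B:\ \|F(z)\|\le h,\ \ \phi(a)+\tfrac4h\|z-a\|^2\le v+h\ \text{ for some feasible }a\in\mathcal B\Big\}.$$
They increase with both $h$ and $v$. The next lemma is the main step.

**Lemma 5** (One round). *There are constants $C_1,K\ge1$ with the following properties. The set $\mathcal N(Kh,\bar\alpha)$ misses $\partial\mathcal B$, and any point returned by $\mathrm{Descend}(x^0,t_*,0)$ lies in $\mathcal N(Kt_*,\bar\alpha)$.*

*Further, let $h\ge Kt_*$ and $v\le\bar\alpha$. Let $\mathcal Z$ be a family of $h$-cells of a surveyed box, one of which meets $\mathcal N(Kt_*,v)$. Then $\mathrm{Round}(h,\mathcal Z)$ either outputs an $\epsilon$-KKT point, or returns $x'\in\mathcal N(Kt_*,v')$ for some $v'\le v$ such that:*

*(i) every cell of the box that meets $\mathcal N(h,v')$ is active and has probe value below $e_*$, so no cell of $\mathcal Z$ meets $\mathcal N(h,v')$;*

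*(ii) a path in $\mathcal N(Kh,v)$ joins $x'$ to the center of a cell of $\mathcal Z$.*

### 4.2. Global complexity.

**Theorem 1** (Deterministic complexity). *Suppose that Assumptions 1 and 2 and condition (2) hold, and that (1) has at most $d$ degrees of freedom, where $d\ge4$. Then Algorithm 2 outputs an $\epsilon$-KKT point after*
$$\mathcal O\big(\epsilon^{-2+3/d}+\epsilon^{-3/2}\big)\ \text{evaluations}\qquad\text{and}\qquad\mathcal O\big(\epsilon^{-3+3/d}\big)\ \text{proximal calls}.$$

*Proof.* For $i\le I$ we have $q^i\le qh_0^{-1/d}$. Since $d\ge4$, this gives $h_i\ge\epsilon^{15/16}/q$ and $s_i/\sqrt{h_i}\ge s_0q^{-3/2}h_0^{-1/8}$. For small $\epsilon$, therefore, $h_i\ge Kt_*$, $s_i\ge\sqrt{h_i}$, and the group sizes are positive integers. By construction, $\mathcal B_i$ has sides at most $s_i$.

We claim that, until the method stops, there are $v_i\le\bar\alpha$ with
$$x_i\in\mathcal B_i\cap\mathcal N(Kt_*,v_i),\qquad\mathcal N(Kh_i,v_i)\cap\partial\mathcal B_i=\emptyset.\tag{6}$$
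Lemma 5 gives this for $i=0$. Assume (6), and let $v_{i+1}$ be the value $v'$ of round $i$.

The path in Lemma 5(ii) starts in $\mathcal B_i$ and misses its boundary, so $x_{i+1}\in\mathcal B_i$. By Lemma 5(i), the set $\mathcal N(h_i,v_{i+1})$ misses the selected layers. It contains $x_{i+1}$, so $\mathcal B_{i+1}$ is well defined. By (6) it also misses $\partial\mathcal B_i$, and hence it misses $\partial\mathcal B_{i+1}$. As $Kh_{i+1}\le h_i$, the claim follows.

A point returned by the last round would lie in $\mathcal B_I$ but in none of its cells. Hence the method stops with an $\epsilon$-KKT point.

By averaging within each group and Lemma 4, round $i<I$ makes
$$\mathcal O\big((s_i/h_i)^d\,h_i/s_{i+1}\big)=\mathcal O\big((h_0q^i)^{-(d-1)}\big)$$
probes. The last round makes $\mathcal O((h_0q^I)^{-d})=\mathcal O(h_0^{-(d-1)})$ probes. The surveys cost $\mathcal O(h_0^{-d/2})$ evaluations in total.

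Finally, $\sum_ih_i\le2h_0$ and $I=\mathcal O(\log(1/\epsilon))$. By Lemma 3, the descents cost $\mathcal O(h_0\epsilon^{-3})$ proximal calls and $\mathcal O(h_0\epsilon^{-2})$ evaluations. Substituting $h_0=\Theta(\epsilon^{3/d})$ finishes the proof. $\square$

**Theorem 2** (Randomized complexity). *Under the hypotheses of Theorem 1, Algorithm 3 always outputs an $\epsilon$-KKT point. Its expected number of evaluations and proximal calls is $\mathcal O(\epsilon^{-3+6/(d+2)})$.*

*Proof.* We have $h/q\ge K\epsilon\ge Kt_*$, so Lemma 5 applies at both meshes. Suppose that the first round returns $x_1\in\mathcal N(Kt_*,v_1)$. By Lemma 5(i), every $h$-cell meeting $\mathcal N(h,v_1)$ is low, including any cell containing $x_1$.

A point of $\partial U$ lies on $\partial\mathcal B$ or in a cell that is not low. Thus $\mathcal N(h,v_1)$ misses $\partial U$. Since $Kh/q\le h$, a point returned by the last round would lie in $U$ by Lemma 5(ii), and outside $U$ by Lemma 5(i). So the method stops.

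Order the active cells by probe value. A low cell precedes all $S:=\lceil\sqrt A\rceil$ samples, so the expected number of low cells is at most
$$\sum_{k=1}^A(1-k/A)^S\le\frac A{S+1}=\mathcal O(h^{-d/2}).$$
Each low cell causes at most $3^n+q^n$ probes. The samples and surveys cost $\mathcal O(h^{-d/2})$ calls, and the descents cost $\mathcal O(h\epsilon^{-3})$. Both quantities are $\mathcal O(\epsilon^{-3d/(d+2)})$. $\square$

## 5. Lower Complexity Bounds.

Let $m\ge1$, $n=d+m$ and $x=(u,s)\in\mathbb R^d\times\mathbb R^m$. The hard instances satisfy
$$f=0,\quad F(u,s)=s,\quad x^0=0,\quad g\text{ is 5-Lipschitz},\quad g(0)\le0,\quad g(u,s)\ge\|u\|-2\|s\|-C,\tag{7}$$
where $C$ depends only on $d$. They have at most $d$ degrees of freedom. They meet the hypotheses of Theorem 1 with constants independent of $\epsilon$; one can take $\bar\alpha=0$, $\rho_0=1$ and, by Section 6, $\sigma=1/6$. We put $M:=1/(5\epsilon)$.

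### 5.1. Technical lemmas.

**Definition 3.** A set $\Gamma\subset\mathbb R^d\times\mathbb R$ containing $(0,0)$ is a *landscape with sink $\bar p$* if every $(z,v)\in\Gamma$ satisfies:

- $\|z\|=\mathcal O(M^2)$ and $v\ge-M^3$;
- for each $0<\theta\le\|z-\bar p\|$, there is $(z',v-\theta)\in\Gamma$ with $\|z'-z\|\le\theta$.

We associate with $\Gamma$ the $M$-Lipschitz function $\psi(u):=\inf_{(z,v)\in\Gamma}\{v+M\|u-z\|\}$. A *short query* $(y,\gamma)$, with $0\le\gamma\le\frac12$, asks for the minimum value and a minimizer of $\psi+\|\cdot-y\|^2/(2\gamma)$. For $\gamma=0$ it asks for $\psi(y)$.

The value of the query is $\inf_\Gamma\{v+H_\gamma(\|y-z\|)\}$, where $H_\gamma(r):=\int_0^r\min\{\xi/\gamma,M\}\,d\xi$ and $H_0(r):=Mr$. The integrand dominates the concave function $\min\{2\xi,M\}$. Hence, for $0\le r'\le r$,
$$H_\gamma(r)-H_\gamma(r')\ge\begin{cases}r^2-r'^2,&r\le M/2,\\ M(r-r')/2,&r>M/2.\end{cases}\tag{8}$$
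If $\Gamma$ is enlarged without changing the value of a query, then an old answer to that query remains valid.

The next lemma shows that the constraint can make large proximal steps useless.

**Lemma 6** (Reduction). *Every landscape determines an instance (7) whose $\epsilon$-KKT points all have $u=\bar p/M^2$. Each proximal call, with any step size, can be answered from $\mathcal O(1)$ short queries, by a rule independent of the landscape.*

Against deterministic methods, the sink moves so as to avoid growing obstacles. For $d\ge4$ put $\alpha:=1-\frac d{3(d-1)}>\frac12$ and $\nu:=\alpha+\frac1{d-1}=2(1-\alpha)<1$.

**Lemma 7** (Evasion). *There is $C_2\ge1$ such that, for each $T=2^J-1$, there are fixed times $0=\tau_0<\dots<\tau_T\le C_2T$ with the following property. Arbitrary points $c_1,\dots,c_T\in\mathbb R^d$ are revealed in turn. After seeing $c_k$, one can extend a 1-Lipschitz curve $p$, with $p(0)=0$, over $[\tau_{k-1},\tau_k]$, in such a way that the whole curve satisfies $\|p\|\le C_2T^\nu$ and*
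$$\|p(\tau)-c_k\|\ge20(1+\tau-\tau_k)^\alpha\qquad\text{for all }k\text{ and all }\tau\in[\tau_k,\tau_T].$$

Take the largest such $T$ with $C_2T\le M^{1/(1-\alpha)}=M^{3-3/d}$. Put $r(a):=4\sqrt{a+1}+16a/M$, so that $r(a)\le20(1+a)^\alpha$ on $[0,\tau_T]$. The compact sets
$$\Omega_\tau:=\Big\{z:\ \|z\|\le(C_2+16)M^2-\tfrac{16\tau}M,\quad\|z-c_k\|\ge r(\tau-\tau_k)\text{ whenever }\tau_k<\tau\Big\}$$
decrease with $\tau$, and $p(\tau)\in\Omega_\tau$.

Let $\Gamma_\tau$ consist of the pairs $(z,l-\tau')$ for which $\tau'\le\tau$ and some 1-Lipschitz path $[0,l]\to\Omega_{\tau'}$ leads from $p(\tau')$ to $z$. Retracing this path and then following $p$ shows that $\Gamma_\tau$ is a landscape with sink $p(\tau)$.

The set $\Omega_{\tau_k}$ does not depend on $c_k$. On receiving the $k$th short query $(y,\gamma)$, the adversary takes for $c_k$ a point of $\Omega_{\tau_k}$ nearest to $y$. It then extends $p$ and answers according to $\Gamma_{\tau_k}$.

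**Lemma 8** (Consistency). *The $k$th query has the same value for $\Gamma_{\tau_k}$ and for $\Gamma_{\tau_T}$.*

Against randomized methods, the landscape is drawn in advance.

**Lemma 9** (Random landscape). *Let $d\ge9$. There are $T=\Omega(M^{3d/(d+2)})$, independent random vectors $\xi_1,\dots,\xi_T$, and landscapes $\Gamma^0\subset\dots\subset\Gamma^T$, with $\Gamma^k$ determined by $\xi_1,\dots,\xi_k$, such that:*

*(i) given $\xi_1,\dots,\xi_{T-1}$, the sink of $\Gamma^T$ has a density;*

*(ii) if $\pi(\omega)$ is the first index at which the value of a short query $\omega$ equals its value for $\Gamma^T$, then for a constant $C_3$ and all $k$ and $\omega$,*
$$\mathbb E[(\pi(\omega)-k)_+\mid\xi_1,\dots,\xi_k]\le C_3.$$

### 5.2. Optimality of the exponents.

**Theorem 3** (Lower bounds). *Let $m\ge1$ and $d=n-m$, and allow unlimited evaluations.*

*(i) If $d\ge4$, a deterministic method that finds an $\epsilon$-KKT point of every instance (7) needs $\Omega(\epsilon^{-3+3/d})$ proximal calls in the worst case.*

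*(ii) If $d\ge9$, a randomized method that does so with probability at least $1/2$ on every instance needs $\Omega(\epsilon^{-3+6/(d+2)})$ proximal calls in the worst case.*

*Proof.* By Lemma 6, it suffices to bound from below the number of short queries needed to name the sink.

(i) Suppose that the method makes at most $T-1$ short queries, and pad its run to exactly $T-1$. Answer as described above, and take for $c_T$ the point that the method names. By Lemma 8, all answers are valid for $\Gamma_{\tau_T}$. By Lemma 7, the sink $p(\tau_T)$ differs from $c_T$. Thus the method fails, and $T=\Omega(M^{3-3/d})$.

(ii) Use Lemma 9. Relative to $\Gamma^k$, answer a query with its value and the lexicographically first minimizer for the earliest $\Gamma^{k'}$ giving that value. The answer to $\omega$ is then the same for all $k\ge\pi(\omega)$.

Put $\Lambda:=\lceil8C_3\rceil$ and $S:=\lfloor T/\Lambda\rfloor$. Let $k_i:=i\Lambda$ for $i<S$, and $k_S:=T$. Consider a method with fewer than $S/2-1$ short queries. Fix its random bits, and regard the point it names as a further query, repeated forever.

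We maintain a list of queries, initially empty. For $i=0,\dots,S$:

- If $i\ge1$ and some entry has different answers relative to $\Gamma^{k_{i-1}}$ and $\Gamma^{k_i}$, delete everything after the first such entry.
- If $i<S$, append the query $\omega_i$ that the method asks next when the list is answered relative to $\Gamma^{k_i}$.

After step $i$, the list is an initial part of the run against $\Gamma^{k_i}$. Also, $\omega_i$ is determined by $\xi_1,\dots,\xi_{k_i}$.

An entry $\omega_{i'}$ is deleted only if $\pi(\omega_i)>k_{i'}$ for some $i<i'$. So the number of deletions is at most $\sum_i(\pi(\omega_i)-k_i)_+/\Lambda$, whose expectation is at most $S/8$. With probability at least $3/4$, at least $S/2$ entries survive. In that event, the point named in the true run is one of the $\omega_i$.

All the $\omega_i$ are determined by $\xi_1,\dots,\xi_{T-1}$, so almost surely none of them is the sink. The success probability, averaged over the landscape and the random bits, is thus at most $1/4$. Since $S=\Omega(M^{3d/(d+2)})$, the claim follows. $\square$

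By Markov's inequality, part (ii) also bounds the expected cost of methods that never fail.

## 6. Discussion on the Assumptions.

**The regularity condition.** In [6] the condition is stated as
$$\sigma\|F(x)\|\le\operatorname{dist}(-J_F(x)^TF(x),\partial^\infty g(x)),\tag{9}$$
which Assumption 2(iii) implies. The proof of Lemma 3 in [6] treats the two kinds of distance as equal, so it relies on Assumption 2(iii).

The distinction matters. Take $f=0$, $F(x)=x$, and $g(x)=-\sqrt x$ on $[0,1]$, with $g=+\infty$ elsewhere. Then (9) holds with $\sigma=1$. Yet for small $t$ the only stationary point of $P_t$ is $(t/2)^{2/3}$, so the multiplier $F(x)/t$ is unbounded as $t\to0$. We make no claim under (9) alone.

All three special cases in [6, Section 5.1] satisfy Assumption 2(iii), since they fall under the following two.

*Case 1: $g$ is a locally Lipschitz function plus the indicator of a closed set $X$.* Let $M_g$ be a Lipschitz constant near $\mathcal S$. The sum rule [10, Exercise 10.10] gives $\partial^\infty g=N_X$ and shows that subgradients lie within $M_g$ of $N_X$. For a normal $(w,-\theta)$ to the epigraph, (9) therefore yields $\sigma\|F\|\le\|J_F^TF+w\|+M_g\theta$. Hence (9) implies Assumption 2(iii) with constant $\sigma/\sqrt{1+M_g^2}$.

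*Case 2: $x=(x_1,x_2)$, $g$ depends only on $x_1$, and $\partial F/\partial x_2$ has full row rank.* Normals to the epigraph have zero $x_2$-component. So Assumption 2(iii) holds for every lsc $g$, including the $\ell_0$ penalty.

**Degrees of freedom.** Suppose that $J_F$ has rank at least $k$ at every zero of $F$ in $\mathcal B$. Near each zero, some $k$ components of $F$ and $n-k$ coordinates form a bi-Lipschitz chart. For small $h$, finitely many such charts cover $\mathcal B\cap\{\|F\|\le h\}$. In each chart, $k$ coordinates of this set are bounded by $h$. Thus Definition 2 holds with $d=n-k$.

## 7. Conclusions.

The exponent 3 of [6] can be lowered in every fixed dimension. In the proximal model with $d=n-m$ degrees of freedom, the optimal exponent is $3-3/d$ for deterministic methods ($d\ge4$) and $3-6/(d+2)$ for randomized methods ($d\ge9$).

Our constants grow at least exponentially with $n$, so we do not claim a practical speedup on large problems. The lower bounds concern proximal calls and do not cover methods given exact solutions of nonconvex Gauss–Newton subproblems. We leave open the smaller values of $d$ and the best trade-off between evaluations and proximal calls.

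## Appendix

**Proof of Lemma 1.** For $1/t\ge\rho_0$ we have $x\in\mathcal L$. Since $\phi$ is bounded below on $\mathcal S$, we get $\varrho:=\|F(x)\|=\mathcal O(\sqrt t)$.

Let $(a,b)$ minimize $\|F(a)\|+\frac\sigma2\|(a,b)-(x,g(x))\|$ over $\operatorname{epi}g$. Comparison with $(x,g(x))$ gives
$$\|(a,b)-(x,g(x))\|\le2\varrho/\sigma<1,$$
so $a\in\mathcal B$.

Suppose that $F(a)\ne0$. By the optimality condition [10, Theorem 8.15], some normal to $\operatorname{epi}g$ at $(a,b)$ lies within $\sigma/2$ of $(-J_F(a)^TF(a)/\|F(a)\|,0)$. It is a limit of regular normals at points $(a_k,b_k)\to(a,b)$. Each of these is also a regular normal at $(a_k,g(a_k))$, because upward shifts map the epigraph into itself. For large $k$, this contradicts Assumption 2(iii) at $a_k$.

Hence $\hat x:=a$ is feasible, and
$$\phi(\hat x)\le\phi(x)+2(1+M_f)\varrho/\sigma\le P_t(x)-\varrho^2/(4t)+\mathcal O(t).$$
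Together with $\|z-\hat x\|^2\le2\|z-x\|^2+8\varrho^2/\sigma^2$, this gives (5). $\square$

**Proof of Lemma 2.** By Lemma 1, $g(x)$ is bounded above and $\|G\|=\mathcal O(t^{-1/2})$. Minimality in (3) gives
$$g(x^+)+\langle G,x^+-x\rangle+\beta\Delta^2/t\le g(x).\tag{10}$$
Assumption 1 then yields $\Delta=\mathcal O(\sqrt t)$, so $x^+\in\mathcal B$.

The gradient error $\eta:=\|G-\nabla f_t(x)\|$ satisfies
$$\eta\le(L_f+M_FL_F/2)\,t+L_F\|F(x)\|.$$
The vector $w:=-G-2\beta(x^+-x)/t$ belongs to $\partial g(x^+)$, and
$$\|w+\nabla f_t(x^+)\|\le\eta+3\beta\Delta/t.\tag{11}$$
Since $(tw,-t)$ is normal to the epigraph, Assumption 2(iii) gives
$$\sigma\|F(x^+)\|\le t\eta+3\beta\Delta+(M_f+1)t.$$
Also $\|F(x)\|\le\|F(x^+)\|+M_F\Delta$. For small $t$, the term $tL_F\|F(x)\|$ in $t\eta$ can be absorbed on the left. We obtain, for a constant $\kappa$,
$$\max\{\|F(x)\|,\ \|F(x^+)\|,\ \eta\}\le\kappa(t+\Delta).$$
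This proves (i). From now on let $\kappa t\le1$.

Inequality (10) and smoothness give $P_t(x^+)\le P_t(x)-\beta\Delta^2/(2t)+\eta\Delta$. If $\Delta\ge\kappa t^2$, then $\eta\Delta\le2\Delta^2/t$, and (ii) follows from $\beta\ge6$.

If $\Delta\le\kappa t^2$, then $\eta$ and $\|F(x^+)\|$ are at most $2\kappa t$. Now (11) proves (iii) with $y=F(x^+)/t$. $\square$

**Proof of Lemma 3.** Accepted steps decrease the current penalty value by Lemma 2(ii). When the current parameter $t'$ is reduced, Lemma 2(i) gives $\|F(x)\|\le2\kappa t'$, so the value rises by at most $2\kappa^2t'$. These increases sum to at most $4\kappa^2t$. By induction, the value stays below $\bar\alpha+1$ and Lemma 2 always applies. The statements about the output and the returned point follow.

There are $\mathcal O(\log(1/\epsilon))$ reductions. Each long step gains at least $t_*$, so there are $\mathcal O(1/\epsilon)$ long steps.

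A short step adds $\Delta^2/t_*\ge\kappa t_*\Delta\ge\kappa^2t_*^3$ to $\Sigma$, and $\Sigma\le\delta+t_*$ throughout. So there are $\mathcal O(1+\delta\epsilon^{-3})$ short steps, of total length $\mathcal O(1+\delta/\epsilon)$.

Between two evaluations there is a reduction, a long step, or a run of short steps of total length above $t_*$. This gives the evaluation count. $\square$

**Proof of Lemma 4.** Start with the $\mathcal O(1)$ cells of side $s$ that meet the box. Evaluate at the center of each current cell, of side $w$ say, and discard the cell if $\|F\|>(1+\sqrt nM_F)w$ there. Subdivide the remaining cells, and repeat until $w\le\sqrt h$.

No point with $\|F\|\le h$ is discarded. By Definition 2, $\mathcal O((s/w)^d)$ cells of side $w$ are retained. Summing over $w$ gives the evaluation count.

On each final cell, the linearizations of $f$ and $F$ at its center have error at most $Ch$ for a constant $C$. Use the first as $\tilde f$. Declare an $h$-subcell active if the second has norm at most $(1+\sqrt nM_F+C)h$ at its center. This meets the requirements of a survey, and (4) with Definition 2 bounds the number of active cells. $\square$

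**Proof of Lemma 5.** *Probes give lower bounds.* Suppose that the cell with center $z$ contains $z'\in\mathcal N(h,v)$, with feasible witness $a$. Then the cell is active, and (4) gives
$$e(z)\le\phi(a)+M_f\|a-z\|+\frac{\|a-z\|^2}h+\mathcal O(h)\le\phi(a)+\frac{4\|a-z'\|^2}h+\mathcal O(h).$$
Hence, for a constant $C'$ and every $v$,
$$\text{the cell of }z\text{ meets }\mathcal N(h,v)\ \Longrightarrow\ e(z)\le v+C'h.\tag{12}$$
In the setting of the lemma, this gives $e_*\le v+C'h$.

*The best probe starts a descent.* Let $z$ be its center and $u$ its minimizer. Put $\Delta:=\|u-z\|$ and $t:=4M_F^2h$. Since $g(u)+\Delta^2/h$ is bounded above, $\Delta=\mathcal O(\sqrt h)$ and $u\in\mathcal S$. By (4),
$$f(u)\le\tilde f(z)+\frac{\Delta^2}{4h}+\mathcal O(h),\qquad\frac{\|F(u)\|^2}{2t}\le\frac{\Delta^2}{4h}+\mathcal O(h).$$
Thus $P_t(u)+\Delta^2/t\le e_*+\mathcal O(h)$. Choose a constant $C''$ so that
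$$P_t(u)+\Delta^2/t+4\kappa^2t\le V:=e_*+C''h.\tag{13}$$

Set $C_1:=C'+C''+1$ and $v':=e_*-(C'+1)h\le v$. By Lemma 3, a returned point satisfies $P_{t_*}(x')\le v'$ and $\|F(x')\|\le2\kappa t_*$. Then (5), with $z=x=x'$, gives $x'\in\mathcal N(Kt_*,v')$ for large $K$. The same argument covers the initial call. Statement (i) is (12) applied to $v'$.

*The shadows form a path.* Let $u=u_0,\dots,u_N=x'$ be the iterates of the descent. Define balls centered at their shadows by
$$D_k:=\Big\{\zeta:\ \phi(\hat u_k)+\frac{\|\zeta-\hat u_k\|^2}{C_0t}\le V+C_0t\Big\}.$$
Their radii are $\mathcal O(\sqrt h)$. Apply (5) with the current parameter, which is at most $t$. With Lemma 3 this gives $u_k\in D_k$, with Lemma 2(ii) it gives $u_{k-1}\in D_k$, and with (13) it gives $z\in D_0$.

Two intersecting balls cover the segment between their centers. So the balls cover the polygon with vertices $z,\hat u_0,\dots,\hat u_N,x'$, which lies in $\mathcal B$. Its vertices have $\|F\|=\mathcal O(h)$, and its edges have length $\mathcal O(\sqrt h)$. As $J_F$ is Lipschitz, $\|F\|=\mathcal O(h)$ along the whole polygon. Since $V\le v+\mathcal O(h)$, statement (ii) holds for large $K$.

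Finally, if $Kh\le1$, every point of $\mathcal N(Kh,\bar\alpha)$ is within $\mathcal O(\sqrt h)$ of a witness in $\mathcal L$. For small $h$, it therefore does not lie on $\partial\mathcal B$. $\square$

**Proof of Lemma 6.** We place coarse copies of $\psi$ away from the feasible set, in the manner of a Whitney decomposition. For $\lambda\in\{2^jM/2:j\ge0\}$ define
$$\psi_\lambda(u):=\min_{a\in\frac\lambda{2\sqrt d}\mathbb Z^d}\{\psi(a)+2M\|u-a\|\},\qquad\chi_\lambda(s):=2M\max\{\lambda-2\|s\|,-\lambda\}.$$
Then $\psi\le\psi_\lambda\le\psi+M\lambda$, and a minimizing $a$ lies within $\lambda$ of $u$. Put
$$\Psi(u,s):=\min\Big\{\psi(u),\ \inf_\lambda\,[\psi_\lambda(u)+\chi_\lambda(s)]\Big\},\qquad g(x):=M^{-3}\Psi(M^2x).$$
Each piece of $\Psi$ is $5M$-Lipschitz, and $\chi_\lambda(s)\ge-2M\|s\|$. With Definition 3, this gives (7).

*KKT points.* For $\|s\|\le M/4$ we have $\Psi(u,s)=\psi(u)$. In the scaled variables, an $\epsilon$-KKT point has $\|s\|\le M/5$, and hence $\operatorname{dist}(0,\partial\psi(u))\le1/5$.

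Let $u\ne\bar p$, $0<\theta<\|u-\bar p\|/2$ and $(z,v)\in\Gamma$. If $\|u-z\|\ge\theta$, move $u$ by $\theta$ toward $z$. Otherwise $\|z-\bar p\|>\theta$, and we take $(z',v-\theta)$ from Definition 3 and move $u$ by $z'-z$. In both cases $v+M\|u-z\|$ drops by at least $\theta$.

So the infimum of $\psi$ over the $\theta$-ball around $u$ is at most $\psi(u)-\theta$. Therefore regular subgradients away from $\bar p$ have norm at least 1, and so do limiting ones. This forces $u=\bar p$.

*Proximal calls.* Consider a call for $\Psi$ at $(y,\bar s)$ with step $\gamma$, and put $\mu:=\|\bar s\|+M\gamma$. Let $V_0$ and $V_\lambda$ be the optimal proximal values of the pieces $\psi$ and $\psi_\lambda+\chi_\lambda$. A minimizer for the best piece answers the call.

Since $\chi_\lambda$ is $4M$-Lipschitz and at least $-2M\lambda$,
$$V_\lambda\ge V_0+2M\max\{\lambda-4\mu,\,-\lambda\}.$$
If $\lambda\le\mu$, moving $\bar s$ to the set $\{\|s\|\ge\lambda\}$ costs at most $M\lambda/2$, so $V_\lambda\le V_0-M\lambda/2$. If $\mu\ge M/2$, some admissible $\lambda$ lies in $(\mu/2,\mu]$, and its value is below $V_0-M\mu/4$.

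Consequently, only pieces with $\mu/8<\lambda\le4\mu$ can be best, together with $\psi$ itself when $\mu<M/2$. In the latter case $\gamma<1/2$, so $\psi$ needs one short query.

For each of the at most five other pieces, the problem separates in $u$ and $s$. Its $u$-solutions lie within $4M\gamma<32\lambda$ of $y$. They are determined by the values of $\psi$ at the $\mathcal O(1)$ lattice points within $33\lambda$ of $y$. $\square$

**Proof of Lemma 7.** Put $W_a(\varrho):=\big((1+a+\varrho)^\alpha/\varrho\big)^{d-1}$, which increases in $a$ and decreases in $\varrho$. For a small constant $\delta_*$, we construct points $p_k=p(\tau_k)$ with
$$\sum_{i\le k}W_{\tau_k-\tau_i}(\|p_k-c_i\|)\le\delta_*.\tag{14}$$

*Scales.* For $0\le j<J$ let $m_j:=\min\{j+1,J-j\}$ and $\ell_j:=Lm_j2^{\nu j}$, where $L\ge1$. Define $\tau_k-\tau_{k-1}:=4\sum_{j:\,2^j\mid k}\ell_j$. Since $0<\nu<1$,
$$V:=\sum_j2^{-j}\ell_j=\mathcal O(L),\qquad\sum_j\ell_j=\mathcal O(LT^\nu),\qquad\tau_T\le4VT.$$
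Write $k_j:=2^j\lfloor k/2^j\rfloor$. The blocks $(k_{j+1},k_j]$ partition $\{1,\dots,k\}$. Block $j$ has at most $2^j$ indices $i$, and they satisfy $\tau_k-\tau_i\le a_j:=8V2^j$.

Let $\zeta$ be uniform in the unit ball. Since $W_{a_j}$ is decreasing and $a_j\ge\ell_j\ge1$, for every $c$ we have
$$\mathbb E\,W_{a_j}(\|\ell_j\zeta-c\|)\le\mathbb E\,W_{a_j}(\ell_j\|\zeta\|)\le d\big((3a_j)^\alpha/\ell_j\big)^{d-1}=:2^{-j}\delta_j.$$
By the definition of $\nu$, $\delta_j=\mathcal O\big((L^{1-\alpha}m_j)^{-(d-1)}\big)$. So a large constant $L$ makes $\sum_j\delta_j\le\delta_*$.

*Positions.* We take $p_k=\sum_j\ell_j\zeta_j$ and fix $\zeta_{J-1},\dots,\zeta_0$ in this order. Vectors not yet fixed are treated as independent and uniform in the unit ball. Choose $\zeta_j$ so that the conditional expectation of
$$\sum_{j'\ge j}\ \sum_{i\in(k_{j'+1},\,k_{j'}]}W_{a_{j'}}(\|p_k-c_i\|)$$
is at most $\sum_{j'\ge j}\delta_{j'}$. This is possible because, by induction and the previous estimate, the bound holds on average over $\zeta_j$. At $j=0$ we get (14).

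The requirement on $\zeta_j$ depends on $k$ only through $k_j$. So we start with all $\zeta_j=0$ and change $\zeta_j$ only when $2^j\mid k$. Hence $\|p_k-p_{k-1}\|\le(\tau_k-\tau_{k-1})/2$.

*Connections.* Consider either endpoint, $p_{k-1}$ or $p_k$, and a term $W_a(\varrho)$ of its sum (14). For small $\delta_*$, we have $40(1+a+\varrho')^\alpha\le\varrho'/2$ for all $\varrho'\ge\varrho$. Call a ray from this endpoint *bad* if it meets the ball of radius $40(1+a+\varrho)^\alpha$ around the corresponding $c_i$. These directions have measure $\mathcal O(W_a(\varrho))$, so all bad directions together have measure $\mathcal O(\delta_*)$.

If $p_k=p_{k-1}$, stay there. Otherwise, for small $\delta_*$, we can choose a good ray from $p_{k-1}$, within angle $\pi/3$ of $p_k-p_{k-1}$, whose mirror image in the bisecting hyperplane is a good ray from $p_k$. Follow the two resulting segments at unit speed, and then wait at $p_k$. Their total length is at most $\tau_k-\tau_{k-1}$.

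On the second segment and while waiting, goodness gives the required distances. On the first segment, it gives them up to arc length $2\varrho$. At arc length $\theta>2\varrho$, the distance to $c_i$ is at least $\theta/2\ge20(1+a+\theta)^\alpha$. Finally, $\|p\|\le3\sum_j\ell_j$. $\square$

**Proof of Lemma 8.** Write $\tau:=\tau_k$ and $c:=c_k$. Let $(z,v)$ arise from a path in $\Omega_{\tau+a}$, with $a>0$. Prefixing this path by $p|_{[\tau,\tau+a]}$ gives a path in $\Omega_\tau$, which produces the pair $(z,v+2a)$.

It suffices to extend this path within $\Omega_\tau$, by a segment of length at most $2a$, to a point $z'$ with
$$H_\gamma(\|y-z'\|)\le H_\gamma(\|y-z\|)-4a.\tag{15}$$
Indeed, $(z,v)$ is then no better for the query than a pair of $\Gamma_\tau$. Note that $\|y-c\|\le\|y-z\|$ and $\varrho:=\|z-c\|\ge r(a)$.

*Case 1: $\|y-z\|\le M/2$.* Put $z_\vartheta:=z+\vartheta(c-z)$, $\theta:=8a/\varrho^2\le1/2$ and $z':=z_\theta$. The segment has length $8a/\varrho\le2a$. For any point $b$,
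$$\|z_\vartheta-b\|^2=(1-\vartheta)\|z-b\|^2+\vartheta\|c-b\|^2-\vartheta(1-\vartheta)\varrho^2.$$
With $b=y$, this gives $\|y-z'\|^2\le\|y-z\|^2-4a$, and (8) yields (15).

Now take $b=c_i$ with $i<k$, and put $r_i:=r(\tau-\tau_i)$. We have $\|z-c_i\|^2\ge r_i^2+16a$ and $\|c-c_i\|\ge r_i$. Hence $\|z_\vartheta-c_i\|\ge r_i$ for $\vartheta\le\theta$. The outer ball is convex, so the segment lies in $\Omega_\tau$.

*Case 2: $\|y-z\|>M/2$.* Since $\|y-z\|\ge\varrho/2\ge8a/M$, we can move $z$ toward $y$ by $8a/M\le2a$. The ball of radius $16a/M$ around $z$ lies in $\Omega_\tau$, and (8) yields (15). $\square$

**Proof of Lemma 9.** *Parameters.* In this proof let $\alpha:=\frac{2(d-1)}{3d}>\frac12$ and $D:=M^{1/(1-\alpha)}=M^{3d/(d+2)}$. Let $b:=1+\frac1{\alpha d}+\eta$, where $\eta>0$ is so small that
$$\frac{1+\eta}{b(d-1)}<\frac1d,\qquad\alpha b+\frac{1+\eta}{d-1}<\frac{1-\eta}b.\tag{16}$$
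For $\eta=0$, these read $d<d+\frac12$ and $\frac23+\frac1{3d}+\frac1{d-1}<\frac{2d-2}{2d+1}$. Both hold for $d\ge9$.

Put $D_J:=D$ and $D_{j-1}:=D_j^{1/b}$, with $J$ maximal such that $D_0$ exceeds a large constant. Set $w_j:=D_j^\alpha$, $N_0:=0$, and $N_j:=\lfloor D_j/D_{j-1}\rfloor$ for $j\ge1$. Define $L_j$ by $L_j^{d-1}=D_j^{1+\eta}$ for $j<J-1$, and $L_{J-1}^{d-1}=D_{J-1}$.

For $j<J$, let $Q_j$ be the centered box with half-sides $(w_{j+1},L_jw_{j+1},\dots,L_jw_{j+1})$. Let $Q_J$ be the centered cube with half-side $w_JD^{2/d}=M^2$. By (16):

(a) every half-side of $Q_{j-1}$ is at most $1/8$ of every half-side of $Q_j$;

(b) every half-side of $Q_j$ is at most $D_{j-1}^{1-\eta}$.

*Construction.* A point $p(\tau)$ travels at unit speed from $p(0)=0$, adding the pairs $(p(\tau),-\tau)$ to the landscape. A *move* reaches a target by changing coordinates $1,\dots,d$ in this order.

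A *tour* of a level-$j$ *room* $c+Q_j$ starts at $c$, at some time $\tau$. It first *opens* the room, adding all pairs $(z,\|z-c\|-\tau)$ with $z\in c+Q_j$. It then makes $N_j+1$ moves to independent uniform targets in $c+\frac12Q_j$. We say that these moves *belong* to the room. After each of them except the last, it tours a level-$(j-1)$ *child* room centered at the target. The last target is the room's *exit*.

We tour $Q_J$. Let $\xi_k$ be the offset of the $k$th target from the center of its room. Let $\Gamma^k$ contain all pairs added up to the end of move $k$, including any room opened there. In particular, $\Gamma^0$ comes from opening $Q_J$.

The number $T_j$ of moves in a level-$j$ tour satisfies $T_0=1$ and $T_j=N_j(T_{j-1}+1)+1$. By (b), its maximal duration $\Theta_j$ satisfies $\Theta_0\le2dD_0^{1-\eta}$ and
$$\Theta_j/D_j\le\Theta_{j-1}/D_{j-1}+4dD_{j-1}^{-\eta}.$$
The $D_j$ grow doubly exponentially. So, for large $D_0$, we have $D_j/(2D_0)\le T_j\le D_j$, and both $\Theta_j$ and the radius of $Q_j$ are at most $D_j/4$.

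Thus $T:=T_J=\Omega(D)$. Sliding to the center of a room and then along $p$ shows that each $\Gamma^k$ is a landscape, whose sink is the end of move $k$. This proves (i).

*Rooms hide their contents.* Let $(z,v)$ be added during the tour of a room of level $j\ge1$, after its opening. By (a), the $w_j$-ball around $z$ lies in the room.

Suppose that $\|y-z\|\ge w_j$, and move $z$ by $w_j$ toward $y$. The opening of the room supplies a pair at the new point with value at most $v+D_j/2$. By (8), the term $H_\gamma$ drops by at least $\min\{w_j^2,Mw_j/2\}\ge D_j/2$. Hence $(z,v)$ can lower the value of a query at $y$ only if $\|y-z\|<w_j$.

*Proof of (ii).* Condition on $\xi_1,\dots,\xi_k$, and suppose that $\pi:=\pi(\omega)\ge k+2$. Consider the smallest room opened by stage $k$ whose tour contains move $\pi$. Its level $j$ is at least 1. For each $j$, only one room is open and unfinished at stage $k$, if any. Stage $\pi$ adds a point $z$ within $w_j$ of $y$, and there are two cases.

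*Case 1: move $\pi$ is the first move after stage $k$ that belongs to this room, and $z$ lies on it.* Then $\pi-k\le T_{j-1}+1\le2D_{j-1}$. Since $\pi\ge k+2$, the move starts at the exit of a child, and this exit has not yet been drawn.

Coordinates $2,\dots,d$ of the start and all coordinates of the target are independent and uniform, on intervals of length at least $L_{j-1}w_j$. Each leg of the move keeps $d-1$ of them fixed. So this case has probability at most $d(2/L_{j-1})^{d-1}$.

*Case 2: $z$ lies in a child opened after stage $k$, or on a later move belonging to the room.* Here $\pi-k\le D_j$. Each such child comes within $w_j$ of $y$ with probability at most $4^d|Q_{j-1}|/|Q_j|$, where $|\cdot|$ denotes volume.

A later move starts at the exit of such a child. So the coordinates of both its ends are independent, each with density at most the reciprocal of the corresponding half-side of $Q_j$. By (b), the move comes within $w_j$ of $y$ with probability
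$$\mathcal O(w_j^{d-1}D_{j-1}/|Q_j|)=\mathcal O(|Q_{j-1}|/|Q_j|).$$
So this case has probability $\mathcal O(N_j|Q_{j-1}|/|Q_j|)$.

Summing over the levels,
$$\mathbb E[(\pi-k)_+\mid\xi_1,\dots,\xi_k]\le1+\mathcal O(1)\sum_{j=1}^J\left(\frac{D_{j-1}}{L_{j-1}^{d-1}}+\frac{D_j^2\,|Q_{j-1}|}{D_{j-1}\,|Q_j|}\right).$$
For $j=J$, both fractions equal 1. For $j<J$, the first equals $D_{j-1}^{-\eta}$ and the second is at most $D_j^{\eta-\alpha d\eta}\le D_j^{-\eta}$. The sum is therefore bounded by a constant. $\square$

## References

[1] D. Aldous, *Minimization algorithms and random walk on the d-cube*, Annals of Probability, 11(2), 1983.

[2] B. Bollobás and I. Leader, *The angel and the devil in three dimensions*, Journal of Combinatorial Theory, Series A, 113(1), 2006.

[3] S. Bubeck and D. Mikulincer, *How to trap a gradient flow*, Conference on Learning Theory, PMLR 125: 940–960, 2020.

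[4] Y. Carmon, J.C. Duchi, O. Hinder and A. Sidford, *Lower bounds for finding stationary points I*, Mathematical Programming, 184, 2020.

[5] C. Cartis, N.I.M. Gould and Ph.L. Toint, *On the evaluation complexity of composite function minimization with applications to nonconvex nonlinear programming*, SIAM Journal on Optimization, 21(4), 2011.

[6] L. El Bourkhissi, I. Necoara, P. Patrinos and Q. Tran-Dinh, *Complexity of linearized perturbed augmented Lagrangian methods for nonsmooth nonconvex optimization with nonlinear equality constraints*, arXiv:2503.01056, 2025.

[7] A. Hollender and M. Zampetakis, *The computational complexity of finding stationary points in non-convex optimization*, Mathematical Programming, 213: 281–341, 2025.

[8] Z. Li, P. Chen, S. Liu, S. Lu and Y. Xu, *Rate-improved inexact augmented Lagrangian method for constrained nonconvex optimization*, AISTATS, PMLR 130: 2170–2178, 2021.

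[9] D.C. Llewellyn, C. Tovey and M. Trick, *Local optimization on graphs*, Discrete Applied Mathematics, 23(2), 1989.

[10] R.T. Rockafellar and R.J-B. Wets, *Variational Analysis*, Springer, 1998.

[11] S.A. Vavasis, *Black-box complexity of local minimization*, SIAM Journal on Optimization, 3(1), 1993.

[12] L. Zhu and J. Li, *Nonconvex composite functional constraints via first-order augmented Lagrangian methods under local regularity*, arXiv:2607.08954, 2026.

[13] S. Zuo, Q. Lin, W. Liu and Y. Xu, *First-order smoothed exact-penalty methods for equality-constrained regularized nonconvex optimization*, arXiv:2611.19887, 2026.

[14] *Finding stationary points in fixed dimension: the optimality of gradient descent and the power of randomization*, preprint, arXiv:2612.42959.

[15] *Randomized query complexity for box-constrained first-order stationarity in fixed dimension with an exact second-order oracle*, preprint, arXiv:2612.46252.
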